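# Logarithmically Many Averaging Steps Suffice for Lipschitz Convex Consensus Optimization With Censored Broadcasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much of the communication in consensus optimization must involve all the nodes, and how much can be left to the few that have something informative to report. The $n$ local costs are convex and Lipschitz on a ball in $\mathbb R^p$, and local computation is exact and free. A synchronous network supplies two operations: an averaging of the local subgradients at a common point, and an election, in which one self-selected node is heard and the others are censored. We give a randomized algorithm that reaches expected error $\varepsilon$ with $O(\log(1/\varepsilon))$ averagings and $O(p\log(1/\varepsilon))$ expected elections, each carrying $p+O(1)$ numbers. Neither count depends on $n$, and no smoothness or strong convexity is needed. Cutting-plane methods use of the order of $p\log(1/\varepsilon)$ averagings. With only $r$ averagings and $\varepsilon\sqrt p\le 2^{-r}$, the algorithm uses $O(p(\varepsilon\sqrt p)^{-2/(r+1)}\log(1/\varepsilon))$ expected elections. For fixed $r$, small $\varepsilon$ and large $n$, we prove that this is optimal up to the logarithm among all methods built from the two operations. The upper bound applies to any network that can average and flood, including directed, time-varying and lossy ones.**

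***Index Terms*—Consensus optimization, communication censoring, average consensus, cutting-plane method, variance reduction, lower bound.**

## I. Introduction

A network of $n$ nodes is to solve

$$x^*\in\arg\min_{x\in\mathcal B}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where $\mathcal B$ is the Euclidean unit ball of $\mathbb R^p$ and the convex cost $f_i$ is known only to node $i$. We count communication and do not charge for computation.

Liu, Xu, Wu, Tian and Ling [1] proposed to save communication by censoring. In their communication-censored ADMM (COCA), a node stays silent unless its local variable has changed enough. They proved that convergence survives and observed substantial savings in experiments. Their work leaves open how far the principle can be taken. If only informative nodes speak, how often must the network still combine information from all the nodes?

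We show that logarithmically many times suffice, whatever the dimension or conditioning of the problem. The rest of the work is done by $O(p\log(1/\varepsilon))$ reports from single nodes, regardless of the network size. This is also the number of subgradients that a cutting-plane method uses on a single machine.

### A. Related Work

Censoring and event-triggering have been combined with ADMM [1], linearized ADMM [2], dual methods [3] and gradient descent [4]. Their guarantees depend on a condition number or polynomially on $1/\varepsilon$, as do the optimal dimension-free decentralized rates in [5].

For general convex costs, logarithmic dependence on $1/\varepsilon$ is obtained by cutting-plane methods [6], [7]. These query $F$ at $O(p\log(1/\varepsilon))$ points, and each query is a network-wide average. Parallel queries reduce the number of stages to $\tilde O(p^{1/3}\varepsilon^{-2/3})$, but $\tilde\Omega(\sqrt p)$ stages remain necessary at high accuracy [8]. Here tildes hide logarithmic factors.

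The closest results concern the communication complexity of optimization [9]–[11]. Up to logarithmic factors, bit lengths, and terms independent of $n$, Ghadiri et al. [11] use $O(1)$ vectors per machine for least squares and $O(\sqrt p)$ for linear programming. For general convex costs depending on all coordinates, they use $O(p)$ vectors per machine, even when all machines share a broadcast channel. On such a channel one may instead apply cutting planes to the epigraph formulation in dimension $n+p$, but the number of individual reports then grows with $n$. Clarkson's method [12] avoids such growth, up to a logarithm, for intersections of constraints. It does not treat sums, in which every node affects the solution.

Several ingredients of our algorithm come from elsewhere. Combining occasional full gradients with sampled corrections is the principle of variance reduction [13], [14], and refreshing at a random time is as in [15]. Those analyses require smoothness. Exponential weights on a convex body are used in [16], and adding a convex correction to a linear loss to cancel a variance term is familiar in online learning [17]. Randomized triggering appears in [18], and minima of exponential variables are used for network computation in [19]. In one dimension, our tradeoff resembles the sample-then-count selection method of [20].

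### B. Our Contributions and Paper Organization

Section II develops the communication-censored center-of-gravity method (CoCoG). Section III proves that it needs $O(\log(1/\varepsilon))$ averagings and $O(p\log(1/\varepsilon))$ expected elections for convex Lipschitz costs, and bounds the number of elections when fewer averagings are allowed (Theorem 1 and Corollary 1). To our knowledge, no earlier method for such costs makes the number of averagings independent of $p$ while keeping the number of individual reports linear in $p$, logarithmic in $1/\varepsilon$ and independent of $n$.

Section III also gives a lower bound for methods built from these two operations (Theorem 2). For every fixed number of averagings, small $\varepsilon$ and large $n$, it matches the upper bound up to a logarithm. Section IV derives costs on specific networks, including lossy networks, and Section V concludes.

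## II. Algorithm Development

### A. Network and Communication Models

Node $i$ can evaluate $f_i(x)$ and a subgradient $g_i(x)$. We write $g(x):=\frac1n\sum_i g_i(x)$. The network is synchronous and is accessed through two operations.

*Averaging:* For a point $x$ known to all, every node obtains an estimate of $g(x)$. The averaging has accuracy $\zeta$ if all the estimates are within distance $\zeta$ of $g(x)$.

*Election:* Every node privately chooses a key and a packet. All the nodes learn the packet with the smallest key, with ties broken by node index. The other packets are censored.

Averaging must count every contribution with the correct weight. An election only has to spread a minimum, so duplicate packets and unknown receivers do it no harm.

In a *uniform election*, the keys are independent exponential variables of rate $1/n$, so the winner is uniformly distributed.

### B. CoCoG: Communication-Censored Center-of-Gravity Method

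All the nodes keep the same convex function $V$ on $\mathcal B$, initially zero. Let $\pi$ be the probability density on $\mathcal B$ proportional to $e^{-V}$. Denote its mean by $x$ and its covariance by $\Sigma\succ0$. The mean $x$ is the current query point.

The algorithm runs in phases. Each phase has an anchor $\bar x$ and a common estimate $\hat g$ of $g(\bar x)$. Let

$$T_i^z(y):=f_i(z)+\langle g_i(z),y-z\rangle$$

be the tangent of $f_i$ at $z$. Define the affine functions

$$c_0(y):=\langle\hat g,y-\bar x\rangle,\qquad c_i(y):=\frac{T_i^x(y)-T_i^{\bar x}(y)}{n},\quad i=1,\dots,n. \tag{2}$$

The function $c_0$ is public, while $c_i$ is what node $i$ could add to it. Convexity gives $c_i(x)\ge0$ for $i\ge1$. We measure how informative these functions are by the scores

$$H_i:=|c_i(x)|+\sqrt{\nabla c_i^T\Sigma\nabla c_i},\qquad i=0,\dots,n. \tag{3}$$

A score vanishes only if $c_i\equiv0$. When $H_i>0$, let $u_i:=c_i/H_i$ and define the convex losses

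$$\ell_0:=u_0+\theta|u_0|,\qquad \ell_i:=u_i+\theta(u_i)_+,\quad i\ge1, \tag{4}$$

where $(t)_+=\max\{t,0\}$.

The inputs are the number of averagings $r\ge0$ and a factor $\rho\in(0,1/2]$. The other parameters are

$$\varepsilon_0=\frac{\rho^{r+1}}{\sqrt p},\quad \theta=\frac\rho2,\quad \eta=\frac{\theta}{2000},\quad \Lambda=2\log\frac{50}{\varepsilon_0},\quad \zeta=\frac{\varepsilon_0}{6},\quad \tau_j=\frac{\eta\rho^{j+1}}{p^{3/2}\Lambda}. \tag{5}$$

Logarithms are natural, and an exponential variable of rate zero is infinite.

**Algorithm 1: CoCoG run by node $i$.**

1. Let $m_0=\lceil p/\rho^2\rceil$. Agree by a uniform election on a uniformly random $K\in\{1,\dots,m_0\}$.
2. Set $y_1=0$. For $k=1,\dots,K-1$, hold a uniform election with packet $g_i(y_k)$. If $v$ is the winning packet, let $y_{k+1}$ be the projection of $y_k-v/\sqrt{m_0}$ onto $\mathcal B$.
3. Set $\bar x_0=y_K$ and $V=0$.
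4. For each phase $j=1,\dots,r$, set $\bar x=\bar x_{j-1}$ and run an averaging of accuracy $\zeta$ at $\bar x$. Agree on one node's estimate $\hat g$ by a uniform election. Then repeat the following until the phase ends.
   - Compute $x$, $\Sigma$, $H_0$ and $H_i$.
   - Draw three independent exponential variables with rates $H_i/\tau_j$, $H_0/(n\tau_j)$ and $1/n$.
   - Enter an election with the smallest of the three as key. The corresponding packet is $\ell_i$, $\ell_0$ or "stop".
   - If a loss $\ell$ wins, set $V\leftarrow V+\eta\ell$. If "stop" wins, set $\bar x_j=x$ and end the phase.
5. Output $\bar x_r$.

A loss is described by its type and $p+1$ numbers. The function $V$ is kept from one phase to the next.

### C. Connection With COCA

Both methods compare a node's current information with what it last contributed to a common state, and both use geometrically decaying thresholds. CoCoG differs in two respects.

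First, it measures the change by (3), in the geometry of the region where the solution is still likely to lie. This removes the dependence on conditioning. Second, a node's chance of speaking is proportional to its score. Since its report is divided by the same score, the report is an unbiased representative of all the censored ones, up to a common factor.

### D. Connection With the Center-of-Gravity Method

The classical method discards a halfspace determined by $g(x)$. A single node cannot do this safely, because its halfspace may contain $x^*$. CoCoG therefore only tilts the density.

Random linear tilts incur a second-order error, which the terms multiplied by $\theta$ in (4) cancel. These terms cost little at $x^*$. Although $|c_i(x^*)|$ can be large, its positive part is at most the error of the anchor's tangent at $x^*$, divided by $n$. This one-sided bound plays the role that smoothness plays in variance reduction.

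## III. Convergence and Optimality

*Assumption 1 (Convexity and bounded subgradients):* Each $f_i$ is convex on $\mathcal B$, and $g_i$ is a measurable selection of subgradients with $\|g_i(x)\|\le1$ on $\mathcal B$.

*Assumption 2 (Local computation):* The nodes know $n$, $p$, $r$ and $\rho$, have independent random coins, and compute exactly with real numbers. In particular, they can compute the mean and covariance of $\pi$.

For radius $R$ and Lipschitz constant $L$, the results hold with $\varepsilon$ replaced by $\varepsilon/(LR)$. Write $F^*=F(x^*)$.

**Theorem 1:** Under Assumptions 1 and 2, for every $r\ge0$ and $\rho\in(0,1/2]$, CoCoG satisfies

$$\mathbb E F(\bar x_r)-F^*\le3\varepsilon_0=\frac{3\rho^{r+1}}{\sqrt p}.$$

It uses $r$ averagings of accuracy $\varepsilon_0/6$. Its expected number of elections is at most $Cp\rho^{-2}\log(1/\varepsilon_0)$, where $C$ is an absolute constant.

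*Proof:* See Appendix A. ∎

**Corollary 1:** Under Assumptions 1 and 2, expected error $\varepsilon\in(0,1/2]$ is attainable with

(a) $O(\log(1/\varepsilon))$ averagings and $O(p\log(1/\varepsilon))$ expected elections;

(b) $r$ averagings and $O\big(p(\varepsilon\sqrt p)^{-2/(r+1)}\log(1/\varepsilon)\big)$ expected elections, whenever $\varepsilon\sqrt p\le2^{-r}$.

The constants are absolute, and averagings of accuracy $\varepsilon/36$ suffice.

*Proof:* For (a), take $\rho=1/2$ and the smallest $r\ge0$ with $3\varepsilon_0\le\varepsilon$. If $r\ge1$, then $\varepsilon_0>\varepsilon/6$. If $r=0$, there are at most $4p$ elections. For (b), take $\rho=(\varepsilon\sqrt p/3)^{1/(r+1)}$, so that $\varepsilon_0=\varepsilon/3$. ∎

For the lower bound we strengthen both operations. In an *averaging–election method*, an averaging returns the exact pair $(F(x),g(x))$, and an election reveals the winner's identity, key, packet and entire cost function. Keys and packets may depend arbitrarily on the node's entire cost, the public history and random coins. The next operation, the averaging points and the output are determined by the public history and shared coins. CoCoG belongs to this class.

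**Theorem 2:** There is an absolute constant $c>0$ with the following property. Let $n\ge\varepsilon^{-2}$ be a multiple of $p$. Suppose that, on every instance satisfying Assumption 1, an averaging–election method uses at most $r$ averagings, uses at most $m$ elections in expectation, and has expected error at most $\varepsilon$. Then

$$\max\{m,p\}\ge\frac{c}{(r+1)^8}\,p\,(\varepsilon\sqrt p)^{-2/(r+1)}. \tag{6}$$

*Proof:* See Appendix B. ∎

Thus, for fixed $r$, large $n$ and $m\gg p\log m$, the optimal error is

$$\tilde\Theta\!\left(\frac1{\sqrt m}\Big(\frac pm\Big)^{r/2}\right).$$

The first factor is the error of stochastic subgradient descent, and each averaging gains a further factor $\sqrt{p/m}$.

*Remark 1:* Let $\varepsilon\le1/p$ and $m\le p\log^{O(1)}(1/\varepsilon)$. Then (6) forces $r=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ as $\varepsilon\to0$. In the setting of Theorem 2, the number of averagings in Corollary 1(a) is therefore optimal up to a $\log\log(1/\varepsilon)$ factor.

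*Remark 2:* Self-selection is essential. Suppose elections are replaced by polls, in which a node chosen from public information reveals its cost. Let $p$ be large and $J=\lfloor c'\sqrt{p/\log^3p}\rfloor$, with $c'$ a small constant. By [8, Theorem 1], there is a random $O(1)$-Lipschitz convex function for which, with probability at least $1/2$, all the points in $J$ adaptive first-order queries have error at least $1/(4\sqrt J)$.

Rescale this function, give it to a uniformly random node, and give zero costs to the others. Averagings do not depend on its location, so $n/4$ polls find it with probability at most $1/4$. With fewer than $J$ averagings and at most $n/4$ polls, the expected error is thus $\Omega(1/(n\sqrt J))$. CoCoG goes below this error with $O(\log(np))$ averagings and $O(p\log(np))$ expected elections.

## IV. Communication Cost Over Networks

### A. Time-Varying and Lossy Networks

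Suppose that in each time slot an arbitrary set of directed links works, and senders do not learn which. The network has *flooding time* $D$ if every window of $D$ slots contains a time-respecting path of working links from each node to every other.

**Corollary 2:** Let Assumptions 1 and 2 hold. If $D$ is known and an averaging of accuracy $\varepsilon/36$ takes at most $T$ slots, then CoCoG reaches expected error $\varepsilon\le1/2$ in $O((T+pD)\log(1/\varepsilon))$ expected slots.

*Proof:* To hold an election, each node transmits the smallest-key packet it has seen, in each of $D$ slots. Apply Corollary 1(a). ∎

A cutting-plane method built on the same averaging routine takes of the order of $Tp\log(1/\varepsilon)$ slots. In Corollary 2 the dimension multiplies only the flooding time. The elections need no acknowledgments, out-degrees or per-link state. Any averaging routine suited to the network can be used, such as the loss-tolerant method of [21].

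### B. Number of Broadcasts

We now count local broadcasts, as in [1]. Let the graph be undirected and connected, with a given spanning tree and a given connected dominating set of size $\gamma$.

**Corollary 3:** Under Assumptions 1 and 2 and with reliable links, CoCoG can be implemented with

$$O\big(rn+\gamma p\rho^{-2}\log(1/\varepsilon_0)\big)$$

expected broadcasts. In particular, fix $a,b>0$. If $\gamma p\le n^{1-b}$ and $n$ is large, then expected error $n^{-a}$ costs $O_{a,b}(n)$ expected broadcasts, a constant number per node on average.

*Proof:* An averaging costs at most $2n$ broadcasts along the tree. In an election, the keys are independent exponentials whose total rate $Z$ lies between $1$ and a known bound $Z_{\max}$, given in Step 2 of Appendix A.

Put $s_k=2^k/Z_{\max}$ and divide time into windows $k=0,1,\dots$ of $\gamma+1$ slots. If all earlier windows were silent, the nodes with keys at most $s_k$ broadcast at the start of window $k$. A member of the dominating set relays a packet whenever it learns a smaller key. At the end of the first nonsilent window, all the nodes know the winner.

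By memorylessness, the expected number of originating nodes is at most

$$Zs_0+\sum_{k\ge0}Zs_ke^{-Zs_k}\le1+2\int_0^\infty e^{-t}dt=3.$$

An election therefore costs at most $3(\gamma+1)$ expected broadcasts. For the last claim, take $\rho=n^{-b/4}$ and $r=\lceil4a/b\rceil$. ∎

Suppose instead that each transmission on a link succeeds independently with probability at least $q$. Let $M$ be the bound in Corollary 3, and repeat every broadcast $\lceil q^{-1}\log(nM/\beta)\rceil$ times. By a union bound, the execution agrees with the reliable one with probability at least $1-\beta$, without acknowledgments.

## V. Conclusion

For convex Lipschitz costs, censoring reduces consensus optimization to $O(\log(1/\varepsilon))$ averagings and $O(p\log(1/\varepsilon))$ expected single-node reports. On large networks, for every fixed number of averagings, we determined the number of reports needed at high accuracy up to a logarithm.

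These results concern communication only. CoCoG uses exact moments of a log-concave density. Such moments can be approximated by sampling [22], but we have not analyzed that approximation, and our constants are far too large for direct use. It remains open whether the same guarantees can be obtained with the small memory and simple updates of COCA.

## Appendix A: Proof of Theorem 1

Fix a minimizer $x^*$ and define

$$G(y):=\langle g(y),y-x^*\rangle,\qquad \Phi(V):=V(x^*)+\log\int_{\mathcal B}e^{-V}.$$

Convexity gives $G(y)\ge F(y)-F^*\ge0$. An update $V\leftarrow V+\eta\ell$ changes $\Phi$ by

$$\eta\ell(x^*)+\log\mathbb E_\pi e^{-\eta\ell}. \tag{7}$$

**Step 1: One update.** We show that, whenever $H_i>0$,

$$\log\mathbb E_\pi e^{-\eta\ell_i}\le-\eta u_i(x)-\frac{\eta\theta}{20}. \tag{8}$$

We use two facts about a real log-concave random variable $Y$ [22, Section 5]:

- If its standard deviation is $s>0$, its density is at most $1/s$.
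- If $\mathbb EY^2\le1$, then $\Pr(|Y|>t)\le e^{1-t}$ for all $t\ge0$.

Let $Y=u_i(X)$ with $X\sim\pi$. Since $V$ is convex and $u_i$ is affine, $Y$ is log-concave or constant. By (3), its mean $\mu=u_i(x)$ and standard deviation $s$ satisfy $|\mu|+s=1$.

If $s>0$, the first fact gives $\mathbb E|Y|\ge\int_0^{s/2}(1-2t/s)\,dt=s/4$. Hence, in all cases,

$$\mathbb E|Y|\ge\max\{|\mu|,s/4\}\ge1/5.$$

For $i\ge1$ we have $\mu\ge0$, so $\mathbb EY_+\ge1/10$. Both kinds of loss therefore satisfy $\mathbb E_\pi\ell_i\ge\mu+\theta/10$.

The second fact gives

$$\mathbb E\big[Y^2e^{|Y|/2}\big]\le\int_0^\infty\Big(2t+\frac{t^2}2\Big)e^{1-t/2}dt=16e.$$

Now use $e^{-z}\le1-z+z^2e^{|z|}/2$, together with $|\ell_i(X)|\le2|Y|$ and $\eta\le1/4$, to obtain

$$\mathbb E_\pi e^{-\eta\ell_i}\le1-\eta\mu-\frac{\eta\theta}{10}+87\eta^2.$$

Since $87\eta\le\theta/20$, this proves (8).

**Step 2: One election.** Consider an election in the loop of phase $j$, conditionally on the past. The total rate is

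$$Z=1+\frac1{\tau_j}\sum_{i=0}^nH_i.$$

The phase stops with probability $1/Z$, and $\ell_i$ wins with probability $H_i/(\tau_jZ)$. Assumption 1 gives $H_i\le6/n$ for $i\ge1$ and $H_0\le3(1+\zeta)\le4$. Thus $Z\le Z_{\max}:=1+10/\tau_r$.

The slopes of $c_0,\dots,c_n$ sum to $g(x)+\hat g-g(\bar x)$. Therefore

$$\sum_{i=0}^n\big(c_i(x^*)-c_i(x)\big)\le-G(x)+2\zeta. \tag{9}$$

Both tangents in (2) lie below $f_i$, so

$$\sum_{i=1}^n\big(c_i(x^*)\big)_+\le\frac1n\sum_{i=1}^n\big(f_i(x^*)-T_i^{\bar x}(x^*)\big)=F^*-F(\bar x)+G(\bar x)\le G(\bar x). \tag{10}$$

Also, $|c_0(x^*)|\le G(\bar x)+2\zeta$.

Apply (8) in (7), multiply by $H_i/(\tau_jZ)$, and sum over $i$. Indices with $H_i=0$ contribute nothing to (9) or (10). Since $2\theta=\rho$, the change $\Delta\Phi$ satisfies

$$\mathbb E[\Delta\Phi\mid\text{past}]\le\frac1Z\cdot\frac{\eta}{\tau_j}\big(\rho G(\bar x)-G(x)+3\zeta\big)-\Big(1-\frac1Z\Big)\frac{\eta\theta}{20}. \tag{11}$$

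**Step 3: Summing over elections and phases.** The length of a phase has finite mean, because each election stops it with probability at least $1/Z_{\max}$. If $\ell_i$ wins, then $|\Delta\Phi|\le4\eta\sup_{\mathcal B}|c_i|/H_i$, and this happens with probability at most $H_i/\tau_j$. The conditional mean of $|\Delta\Phi|$ is thus uniformly bounded, and we may sum (11) over the phase.

In (11), $1/Z$ is the probability that the current $x$ becomes $\bar x_j$, and $1-1/Z$ is the probability of an update. Let $M_j$ be the number of updates in phase $j$. Let $\Phi_j$ be the potential at its end, with $\Phi_0=\log\operatorname{vol}(\mathcal B)$. Using $\rho/\tau_j=1/\tau_{j-1}$, we obtain

$$\mathbb E[\Phi_j-\Phi_{j-1}]\le\frac{\eta\,\mathbb EG(\bar x_{j-1})}{\tau_{j-1}}-\frac{\eta\,\mathbb EG(\bar x_j)}{\tau_j}+\frac{3\eta\zeta}{\tau_j}-\frac{\eta\theta}{20}\mathbb EM_j.$$

Summing over $j$ gives

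$$\frac{\eta\,\mathbb EG(\bar x_r)}{\tau_r}+\frac{\eta\theta}{20}\sum_{j=1}^r\mathbb EM_j\le\frac{\eta\,\mathbb EG(\bar x_0)}{\tau_0}+\sum_{j=1}^r\frac{3\eta\zeta}{\tau_j}+\mathbb E[\Phi_0-\Phi_r]. \tag{12}$$

**Step 4: Bounding the right-hand side.** We show that each of its three terms is at most $p\Lambda$.

For the first term, extend the initial subgradient iteration to $m_0$ steps. The winning subgradient is unbiased and has norm at most one. Hence

$$\mathbb E\|y_{k+1}-x^*\|^2\le\mathbb E\|y_k-x^*\|^2-\frac2{\sqrt{m_0}}\mathbb EG(y_k)+\frac1{m_0}.$$

Summation gives $\mathbb EG(\bar x_0)\le1/\sqrt{m_0}\le\rho/\sqrt p$. By (5), the first term is at most $p\Lambda$.

For the second term, (5) and $\rho\le1/2$ give

$$\sum_{j=1}^r\frac\eta{\tau_j}\le\frac{2\eta}{\tau_r}=\frac{2p\Lambda}{\varepsilon_0}. \tag{13}$$

Since $\zeta=\varepsilon_0/6$, this term is also at most $p\Lambda$.

For the third term, let $L_V$ be the sum of $\eta(1+\theta)\|\nabla u_i\|$ over all winning losses. It is a Lipschitz constant of the final $V$. In one election its conditional expected increase is

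$$\frac{\eta(1+\theta)}{\tau_jZ}\sum_{i=0}^n\|\nabla c_i\|\le\frac{\eta(1+\theta)(3+\zeta)}{\tau_jZ}\le\frac{4\eta}{\tau_jZ}.$$

The sum of $1/Z$ over a phase has expectation one. By (13), $\mathbb EL_V\le8p\Lambda/\varepsilon_0$.

Set $t=p/(p+2L_V)$. The set $(1-t)x^*+t\mathcal B$ lies in $\mathcal B$ and has volume $t^p\operatorname{vol}(\mathcal B)$. On this set, $V\le V(x^*)+2tL_V\le V(x^*)+p$. Consequently,

$$\Phi_0-\Phi_r\le p+p\log(1+2L_V/p).$$

Jensen's inequality now yields

$$\mathbb E[\Phi_0-\Phi_r]\le p+p\log\Big(1+\frac{16\Lambda}{\varepsilon_0}\Big)\le p\Big(\log\frac{50}{\varepsilon_0}+\log\Lambda\Big)\le p\Lambda.$$

**Step 5: Conclusion.** Both terms on the left of (12) are nonnegative, so each is at most $3p\Lambda$. Thus

$$\mathbb EF(\bar x_r)-F^*\le\mathbb EG(\bar x_r)\le3\varepsilon_0,\qquad \sum_{j=1}^r\mathbb EM_j\le\frac{60p\Lambda}{\eta\theta}=O\Big(\frac{p\Lambda}{\rho^2}\Big).$$

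There are at most $m_0+2r$ other elections. Since $r$ and $\Lambda$ are both $O(\log(1/\varepsilon_0))$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Replace $m$ by $\max\{m,p\}$ and set

$$N=12(r+1)+1,\qquad \delta=\frac{\sqrt{p/m}}{6(r+1)},\qquad a_k=\frac1{8N}\Big(\frac{\delta}{20N^2}\Big)^k.$$

It suffices to show that

$$\varepsilon\ge\varepsilon_*:=\frac1{\sqrt p}\Big(\frac{\delta}{128N^3}\Big)^{r+1}, \tag{14}$$

which rearranges to (6). Suppose that $\varepsilon<\varepsilon_*$, so that $n\ge\varepsilon_*^{-2}$. We construct a random instance in which each coordinate of the solution has $r+1$ hidden digits, and an averaging is unlikely to expose more than one of them.

**Step 1: The instance.** Divide the nodes into $p$ equal groups, one for each coordinate. The groups are generated independently. We describe group $j$ and suppress the index $j$.

Write $t\in[0,1)$ in base $N+1$, with digits $t_1,t_2,\dots$, and let $t|k$ be the word formed by its first $k$ digits. A word $\nu$ corresponds to the half-open interval $I_\nu$ of numbers with prefix $\nu$.

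For every word $\nu$ of length $0,\dots,r$, draw $s_\nu$ independently and uniformly from $\{1,\dots,N-1\}$. Given these digits, draw independent signs $z_{i,\nu}\in\{-1,1\}$ for the nodes of the group, with mean $-\delta s_\nu/N$. Define

$$\psi(z,d)=\begin{cases}z+\delta d/N,&0\le d<N,\\ N(3-z),&d=N,\end{cases}\qquad h_i(t)=\sum_{k=0}^ra_k\,\psi(z_{i,t|k},t_{k+1}).$$

Since $\psi\in[-1,4N]$, we have $|h_i|\le1$.

The function $h_i$ is nondecreasing. Indeed, suppose $t<t'$ first differ in digit $k+1\le r+1$. The terms of lower index are unchanged, and term $k$ increases by at least $a_k\delta/N$. The later terms change in total by at most

$$(4N+1)\sum_{l>k}a_l\le10Na_{k+1}=\frac{a_k\delta}{2N}.$$

Extend $h_i$ by $-1$ for $t<0$ and by $1$ for $t\ge1$. Let

$$\phi_i(t)=\int_0^th_i(v)\,dv,\qquad f_i(x)=\frac{\phi_i(\sqrt p\,x_j)}{\sqrt p},\qquad g_i(x)=h_i(\sqrt p\,x_j)\,e_j.$$

These costs satisfy Assumption 1.

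Let $\bar\phi_j$ be the average of the $\phi_i$ in group $j$. It has a minimizer in $[0,1]$, and $[0,1/\sqrt p]^p\subset\mathcal B$. Hence

$$F(x)-F^*=p^{-3/2}\sum_{j=1}^p\big(\bar\phi_j(\sqrt p\,x_j)-\min\bar\phi_j\big). \tag{15}$$

Finally, $\sum_{d=0}^N\psi(z,d)$ does not depend on $z$. It follows that

$$\text{for }t\notin I_\nu,\text{ neither }h_i(t)\text{ nor }\phi_i(t)\text{ depends on }z_{i,\nu}. \tag{16}$$

**Step 2: Location of the minimizer.** Define the *true words* by letting $\omega^0$ be empty and obtaining $\omega^{k+1}$ from $\omega^k$ by appending $s_{\omega^k}$. The *target* is the union of the three subintervals of $I_{\omega^r}$ whose next digit is within one of $s_{\omega^r}$.

Put $\kappa=a_r\delta/(2N)$ and condition on all the digits $s_\nu$. On $I_{\omega^r}$, the terms of $h_i$ with $k<r$ have mean zero. Thus $h_i$ is constant on the left subinterval of the target with mean $-2\kappa$, and constant on the right subinterval with mean at least $2\kappa$.

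We have $n\ge\varepsilon_*^{-2}\ge8p/\kappa^2$. By Chebyshev's inequality, with probability at least $3/4$ both group averages are within $\kappa$ of their means. On this event, convexity gives

$$\bar\phi_j(t)-\min\bar\phi_j\ge\kappa(N+1)^{-(r+1)}\quad\text{for every }t\text{ outside the target}. \tag{17}$$

**Step 3: Reaching the target requires a guess.** List the values $\sqrt p\,x_j$ at the averaging points in order, followed by the value at the output. There are at most $r+1$ entries. Call a word $\nu$ *guessed* if the list meets $I_\nu$ and its first entry in $I_\nu$ has next digit within one of $s_\nu$.

If the output lies in the target, then some true word $\omega^k$ with $0\le k\le r$ is guessed. To see this, let $q_k$ be the position of the first entry in $I_{\omega^k}$. If none of $\omega^0,\dots,\omega^{r-1}$ is guessed, then $1\le q_0<\dots<q_r$. The entry in position $q_r$ must then be the output, so $\omega^r$ is guessed.

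**Step 4: Elections reveal little about a digit.** Let $W_j$ be the total number of elections won by nodes of group $j$, so that $\sum_j\mathbb EW_j\le m$. Fix a word $\nu$ in this group. Let $\mathcal H_\nu$ consist of all the algorithm's coins and all the variables of the instance except $s_\nu$ and the signs $(z_{i,\nu})_i$.

Condition on $\mathcal H_\nu$. We simulate the method until it first chooses an averaging point or output in $I_\nu$, inspecting the unknown signs only when needed. By (16), the earlier averagings need no inspection.

In an election, a node whose sign has not been inspected has two candidate keys, one for each sign. Every other node has one known key. Scan all candidates in increasing order, breaking ties by node index and then by sign. On reaching a candidate of an uninspected node, inspect its sign. Stop at the first candidate that is the actual key of its node. This identifies the winner and determines everything that the election reveals.

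Given $s_\nu$ and the earlier inspections, each new inspection produces a win for group $j$ with probability at least $(1-\delta)/2\ge1/4$. The expected number of inspections is therefore at most $4\,\mathbb E[W_j\mid\mathcal H_\nu]$.

Compare this simulation with one in which the inspected signs are fair and independent of $s_\nu$. There, $\nu$ is guessed with probability at most $3/(N-1)$. A sign with mean of magnitude at most $\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a fair sign. By the chain rule, the true joint law of $s_\nu$ and the inspection outcomes has divergence at most $4\delta^2\mathbb E[W_j\mid\mathcal H_\nu]$ from the comparison law. Pinsker's inequality gives

$$\Pr(\nu\text{ is guessed}\mid\mathcal H_\nu)\le\frac3{N-1}+\frac{3\delta}{2}\sqrt{\mathbb E[W_j\mid\mathcal H_\nu]}. \tag{18}$$

For $\nu$ of length $k$, the event $\{\omega^k=\nu\}$ depends only on the digits attached to proper prefixes of $\nu$, so it is determined by $\mathcal H_\nu$. Multiply (18) by its indicator, take expectations, and sum over the words of length $k$. These events partition the probability space, so the Cauchy–Schwarz inequality yields

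$$\Pr(\omega^k\text{ is guessed})\le\frac3{N-1}+\frac{3\delta}2\sqrt{\mathbb EW_j}.$$

**Step 5: Conclusion.** Sum over $k=0,\dots,r$ and average over $j$. By Step 3, the expected fraction of output coordinates that lie in their targets is at most

$$(r+1)\Big(\frac3{N-1}+\frac{3\delta}2\sqrt{\frac mp}\Big)=\frac12.$$

By Step 2, an expected fraction of at least $1/4$ of the coordinates therefore incurs the error in (17). Using (15) and $N+1\le2N$, the expected error is at least

$$\frac{\kappa}{4\sqrt p\,(N+1)^{r+1}}\ge\varepsilon_*>\varepsilon.$$

This contradicts the guarantee of the method and proves (14). ∎
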